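# Realizable and Agnostic Rates Against Distributionally Constrained Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online binary classification in which an adaptive adversary must draw each instance from some member of a known family of distributions. It is known which hypothesis classes and families admit sublinear regret, but existing upper and lower bounds on the regret can differ by a power of the horizon $T$. We prove that, for every class and every family, the agnostic regret is at most a universal constant times $\sum_{2^l\le T}\sqrt{T/2^l}\,M(2^l)$, where $M(n)$ is the optimal number of mistakes in $n$ realizable rounds. In particular, a realizable rate $\Theta(T^\alpha)$ gives agnostic regret $\Theta(T^\alpha)$ when $\alpha>1/2$, and $O(\sqrt T)$ when $\alpha<1/2$. We then show that the inequality is tight up to the constant for every $\alpha\in(0,1)$. Finally, we determine the minimax regret of classes of a given VC dimension against an arbitrary family, up to one logarithmic factor in $T$. This closes the polynomial gap in the known bounds for generalized smoothness.

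## 1 Introduction

Data that arrive over time are seldom independent and identically distributed, and they are seldom chosen with complete freedom by an opponent. Distributionally constrained adversaries (Rakhlin et al., 2011) cover the range between these two models. They include the smoothed adversaries used to explain why simple classes such as thresholds can be learned online (Haghtalab et al., 2024).

We study a learner that competes with a class $\mathcal F$ of binary classifiers. In each round, the adversary selects a distribution from a family $\mathcal U$, and the instance is drawn from it. Let $M(T)$ be the optimal expected number of mistakes when the labels must agree with some member of $\mathcal F$. Let $R(T)$ be the optimal regret when the labels are arbitrary.

Without constraints, the Littlestone dimension determines both quantities. With constraints, $M(T)$ can grow like $T^\alpha$ for any $\alpha\in(0,1)$. Existing upper bounds on $R(T)$ discard an $\epsilon$ fraction of the rounds and learn on the rest. This gives at best $T^{1/(2-\alpha)}$, which is polynomially larger than both $T^\alpha$ and $\sqrt T$.

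We show that this loss is never necessary. There is a universal constant $C$ such that, for all $\mathcal F$, $\mathcal U$ and $T$,

$$M(T)\le R(T)\le C\,D(T),\qquad D(T):=\sum_{l=0}^{\lfloor\log_2T\rfloor}\sqrt{T/2^l}\;M(2^l).\tag{1}$$

The result needs neither a base measure nor finite VC dimension. It implies that arbitrary labels cost only a constant factor whenever the realizable rate is a power of $T$ larger than $\sqrt T$.

Our main tool is a *cascade* of predictors. Each stage makes a bounded number of mistakes and passes a small set of hard instances to the next stage. We use the cascade first to compare the mistake bound with a scale-sensitive dimension, and then to build a low-regret algorithm.

**Related Work.** For unconstrained adversaries, Ben-David et al. (2009) convert the algorithm of Littlestone (1988) into an agnostic learner, using experts that guess the times of its mistakes. Alon et al. (2021) remove the resulting logarithm by guessing these times at random and chaining. We use both ideas, and (1) recovers their rate. Hopkins et al. (2022) give a general realizable-to-agnostic reduction for batch learning. The difference in our setting is that the distributions are adaptive and the mistake bound holds only in expectation.

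Haghtalab et al. (2024) and Block et al. (2022) study families of bounded density, and Block and Polyanskiy (2023) study $f$-divergence balls. Blanchard et al. (2026) show that a family makes every VC class learnable exactly when it is generalized smooth. They also give upper and lower regret bounds in terms of its fragmentation number. We use their domination argument, and we replace their upper bound by one that is tight up to a logarithm.

The closest work is that of Blanchard and Kpotufe (2025), who characterize the learnable pairs $(\mathcal F,\mathcal U)$ through recursively defined critical regions. Up to conventions, the dimension and the single-scale predictor of Section 2.2 are theirs. To our knowledge, earlier regret bounds for general families all use one scale $\epsilon$. We use all scales together.

Our algorithm adds exponential-weights forecasters across scales, as in Cesa-Bianchi and Lugosi (1999). Its analysis uses a second-order bound in the style of Cesa-Bianchi et al. (2007) and PAC-Bayesian chaining (Audibert and Bousquet, 2007). Comparing mistakes with label entropy goes back to Haussler et al. (1994). The new ingredients are the cascade and the realizable adversary of Lemma 1.

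## 2 Preliminaries

**Notation.** Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants that may change between lines. We write $\mathrm{ent}(q)$ for the binary entropy. For distributions $P,Q$ on a finite set and a function $Z$, we use the change-of-measure inequality

$$\mathbb E_QZ\le \mathrm{KL}(Q,P)+\log\mathbb E_Pe^{Z}.\tag{2}$$

We assume that the sets and selections defined below are measurable. This is automatic when the instance space is countable.

### 2.1 Distributionally Constrained Adversaries

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ be nonempty, and let $\mathcal U$ be a nonempty family of probability distributions on $\mathcal X$. In round $t$, the adversary chooses $\mu_t\in\mathcal U$ based on the past, and $x_t\sim\mu_t$ is drawn. The learner sees $x_t$ and chooses the probability $p_t$ of predicting 1. The adversary then reveals $y_t\in\{0,1\}$. The minimax regret is

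$$R(T)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sum_{t=1}^T|p_t-y_t|-\min_{f\in\mathcal F}\sum_{t=1}^T|f(x_t)-y_t|\Big].$$

An adversary is *realizable* if, almost surely, some $f\in\mathcal F$ agrees with all its labels. Restricting the supremum to these adversaries defines $M(T)$.

Clearly $M(T)\le R(T)$, and $M$ is nondecreasing. Restarting the learner shows that $M(2n)\le2M(n)$.

### 2.2 The $\epsilon$-Dimension

For $V\subseteq\mathcal F$, let $V_{x,y}=\{f\in V:f(x)=y\}$.

**Definition 1.** Let $\epsilon\in(0,1]$. Set $\dim_\epsilon(\emptyset)=-1$, and declare $\dim_\epsilon(V)\ge0$ for nonempty $V$. For $m\ge0$, declare $\dim_\epsilon(V)\ge m+1$ if some $\mu\in\mathcal U$ satisfies

$$\mu\{x:\dim_\epsilon(V_{x,0})\ge m\text{ and }\dim_\epsilon(V_{x,1})\ge m\}\ge\epsilon.$$

By induction, these conditions are nested in $m$, and $\dim_\epsilon(V)$ is nondecreasing in $V$ and nonincreasing in $\epsilon$. We write $k(\epsilon)=\dim_\epsilon(\mathcal F)$ and $k_j=k(2^{-j})$. These may be infinite.

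If every $k_j$ is zero, the set on which members of $\mathcal F$ disagree is null for every $\mu\in\mathcal U$, so $R(T)=0$. We exclude this case.

Let $V$ be nonempty and of finite dimension. A point $x$ is *critical* for $V$ if both $V_{x,0}$ and $V_{x,1}$ have the same dimension as $V$. At any other point, the *guess* of $V$ is the label $y$ maximizing $\dim_\epsilon(V_{x,y})$, with ties broken toward 0. Definition 1 gives two properties:

- **(P1)** The critical set has probability less than $\epsilon$ under every $\mu\in\mathcal U$.
- **(P2)** At a noncritical point, restricting $V$ to the label opposite to its guess lowers its dimension by at least one.

By convention, the empty set has no critical points and always guesses 0.

### 2.3 Generalized Smoothness

Following Blanchard et al. (2026), $\mathcal U$ has *tolerance* $\rho$ with respect to a probability measure $\nu$ if $\mu(A)\le\rho(\nu(A))$ for all $\mu\in\mathcal U$ and all measurable $A$. It is *generalized smooth* if this holds for some nondecreasing $\rho$ with $\rho(z)\to0$ as $z\to0$.

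The *fragmentation number* $N(\epsilon)$ is the supremum of the number of disjoint sets that each have probability at least $\epsilon$ under some member of $\mathcal U$. For classes of VC dimension $d$, their upper bound is, up to logarithmic factors in $T$,

$$\inf_\epsilon\Big\{\epsilon T+\sqrt{dT\log(2N(\epsilon))}\Big\}.\tag{3}$$

## 3 Problem Statement

**Problem.** For arbitrary $(\mathcal F,\mathcal U)$, determine how large $R(T)$ can be in terms of the realizable mistake bounds $M(\cdot)$. For arbitrary $\mathcal U$, determine the largest value of $R(T)$ over classes of VC dimension at most $d$.

One might hope that the reduction of Ben-David et al. (2009) answers the first question. There are two obstacles.

First, a single scale is too coarse. Experts that guess the times at which $\dim_\epsilon$ drops give regret of order $\epsilon T+\sqrt{k(\epsilon)T\log T}$. However, (P1) and (P2) imply $M(n)\le\epsilon n+k(\epsilon)$. If $M(n)=\Theta(n^\alpha)$, then $k(\epsilon)=\Omega(\epsilon^{-\alpha/(1-\alpha)})$ as $\epsilon\to0$, so no choice of $\epsilon$ gives a bound below order $T^{1/(2-\alpha)}$.

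Second, the best function in hindsight depends on future instances. Its labels therefore need not come from a legal realizable adversary, and an expected mistake bound does not apply to them.

**Remark:** *Our results are information-theoretic. The learner knows $\mathcal F$, $\mathcal U$ and $T$, and we make no claim of computational efficiency.*

## 4 Characterizing the Realizable Rate Under a Distributional Constraint

The $\epsilon$-dimension avoids the second obstacle, because (P2) holds on every sequence. This section therefore asks: *does a small mistake bound force a small $\epsilon$-dimension?* All proofs are in the appendix.

Consider an adversary that ignores the learner's predictions. Let $q_t=\mathbb P(y_t=1\mid x_{1:t},y_{1:t-1})$, and define its *label entropy* by $H_n=\sum_{t\le n}\mathbb E\,\mathrm{ent}(q_t)$.

Definition 1 lets the adversary obtain a useful instance with probability $\epsilon$ per round. While it waits, it must label the other instances consistently, and these labels can destroy the dimension. The next lemma shows that any such damage is paid for in entropy.

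**Lemma 1.** *For every $\epsilon\in(0,1]$ and $n\ge1$, some realizable adversary that ignores the predictions has*

$$H_n\ge\tfrac1{30}\min\{k(\epsilon),\epsilon n\}.$$

Converting entropy directly into mistakes loses a logarithm, since a rare mistake can carry many bits. The following construction charges those bits to coarser scales.

**Definition 2.** A *cascade of depth $j$* has stages $i=1,\dots,j$. Stage $i$ works at scale $2^{-i}$ and keeps a set $V_i$, initially $\mathcal F$. An instance visits the stages in order. The first stage for which it is not critical *handles* it, and the cascade outputs that stage's guess. If no stage handles the instance, it *reaches stage $j+1$* and the output is 0. The handling stage may then make a *correction*, restricting $V_i$ to the label opposite to its guess.

We use cascades only when $k_1,\dots,k_j$ are finite. By (P1), an instance reaches stage $i\le j+1$ with conditional probability at most $2^{1-i}$. By (P2), stage $i$ makes at most $k_i$ corrections as long as $V_i$ stays nonempty.

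**Lemma 2.** *For all integers $j,L,n\ge1$, every realizable adversary that ignores the predictions satisfies*

$$H_n\le(\log4)\Big[L\,M(n)+\sum_{1\le i\le j-L}(j-i)k_i\Big]+5\cdot2^{-L-j}n.$$

Define

$$\beta_j=\min\Big\{2^{-j}T,\sqrt{2^{-j}Tk_j}\Big\},\qquad S(T)=\sum_{j\ge1}\beta_j.$$

When we sum the two lemmas over scales, the contribution of the coarser scales can be absorbed.

**Theorem 1.** *For every $\mathcal F$, $\mathcal U$ and $T$, we have $S(T)\le C\,D(T)$.*

## 5 How to Learn with Arbitrary Labels

We now construct a learner with regret $O(S(T))$. We first show that a randomly corrected cascade can imitate any comparator at a small KL cost. We then combine cascades of all depths.

**Random Cascades.** Let $h_0=0$ and

$$h_j=\sum_{i=1}^j(j-i+1)k_i.$$

Let $J$ be the largest index with $h_J\le2^{-J}T$, and fix $0\le j\le J$. A *seed* is an array of bits $\omega=(\omega_{i,t})_{i\le j,\,t\le T}$. In the depth-$j$ cascade with this seed, stage $i$ makes a correction in round $t$ exactly when it handles $x_t$ and $\omega_{i,t}=1$.

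Write $g_{j,t}(\omega)$ for the output in round $t$. It depends only on $x_{1:t}$ and the bits of earlier rounds, and $g_{0,t}=0$. Set

$$a_i=\frac{2^{i-2}k_i}{T},\qquad b_i=\min\{1,4^{j-i}a_i\}.$$

Under the prior $P_j$, the bits are independent and $\omega_{i,t}$ has mean $a_i$.

Given $x_{1:T}$ and $f\in\mathcal F$, we define a second law $Q_j$ round by round. If stage $i$ handles $x_t$, then $\omega_{i,t}$ is 0 when its guess equals $f(x_t)$, and has conditional mean $b_i$ otherwise. All other bits are drawn as under $P_j$. The law $Q_j$ is used only in the analysis.

**Lemma 3.** *Fix any learner and any adversary, and let $f\in\mathcal F$ depend on their entire interaction. For $0\le j\le J$,*

$$\mathbb E\,\mathrm{KL}(Q_j,P_j)\le4h_j,\qquad \mathbb E\,\mathbb E_{Q_j}\sum_{t=1}^T|g_{j,t}-f(x_t)|\le15\cdot2^{-j}T.$$

The KL cost contains no $\log T$. This is because each stage corrects only a fraction of its errors, and locates them only among the rounds that reach it.

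**Chaining the Cascades.** Algorithm 1 runs one forecaster for each difference

$$\Delta_{j,t}(\omega,\omega')=g_{j,t}(\omega)-g_{j-1,t}(\omega').$$

It averages over seeds and never samples them.

> **Algorithm 1: Chained Cascades**
>
> For $1\le j\le J$, set $\lambda_j=\frac12\sqrt{2^jh_j/T}$ and $w_{j,1}(\omega,\omega')\equiv1$. For $t=1,\dots,T$:
>
> 1. Observe $x_t$. For each $j$, compute $u_{j,t}=\mathbb E[w_{j,t}\Delta_{j,t}]/\mathbb E[w_{j,t}]$, with expectations under $P_j\otimes P_{j-1}$.
> 2. Let $u_t=\sum_{j=1}^Ju_{j,t}$, and let $p_t$ be its projection onto $[0,1]$.
> 3. Observe $y_t$ and set $s_t=\operatorname{sign}(u_t-y_t)$.
> 4. Update $w_{j,t+1}=w_{j,t}\exp(-\lambda_js_t\Delta_{j,t}-\lambda_j^2\Delta_{j,t}^2)$.

**Theorem 2.** *For every $\mathcal F$, $\mathcal U$ and $T$, Algorithm 1 has expected regret at most $250\,S(T)$. Consequently, (1) holds.*

Evaluating the geometric sum $D(T)$ gives the following.

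**Corollary 1.** *Suppose $M(n)=\Theta(n^\alpha)$. Then $R(T)=\Theta(T^\alpha)$ if $\alpha>1/2$, $R(T)=O(\sqrt T\log T)$ if $\alpha=1/2$, and $R(T)=O(\sqrt T)$ if $\alpha<1/2$.*

## 6 Examples and Consequences

**Tightness of Theorem 2.** Both ends of (1) are attained at every polynomial rate.

**Theorem 3.** *For every $\alpha\in(0,1)$, there are two pairs $(\mathcal F,\mathcal U)$ with $M(n)=\Theta(n^\alpha)$. The first has $R(T)\ge c\,D(T)$ for all $T$. The second has $R(T)\le2M(T)$ for all $T$.*

Thus a realizable rate $T^\alpha$ determines the order of the agnostic regret exactly when $\alpha>1/2$. The logarithm at $\alpha=1/2$ cannot be removed.

**VC Classes Against Arbitrary Families.** Let $R_d(T)$ be the supremum of $R(T)$ over classes of VC dimension at most $d$. Define

$$\Psi_d(T)=\sup_{\epsilon\in(0,1]}\min\Big\{\epsilon T,\ \sqrt{\epsilon\,dT\log\big(1+N(\epsilon)/d\big)}\Big\}.$$

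**Theorem 4.** *For every $\mathcal U$ and $1\le d\le T$,*

$$R_d(T)\le C\big(\sqrt{dT}+\Psi_d(T)\big)\log(2T).$$

*If $d=1$ or $\mathcal U$ contains a nonatomic distribution, then also*

$$R_d(T)\ge c\big(\sqrt{dT}+\Psi_d(T)\big).$$

Since $R_d\ge R_1$ and $\Psi_d\le\sqrt d\,\Psi_1$, the theorem determines the dependence on $T$ for every family, up to one logarithm. The improvement over (3) comes from the factor $\epsilon$ under the square root.

**Impact of the Fragmentation Number.** Fix $d$, and suppose $\log N(\epsilon)=\Theta(\epsilon^{-\gamma})$ as $\epsilon\to0$. Appendix A.8 derives the rates below, and shows that every $\gamma>0$ occurs for a generalized smooth family.

| Range | Bound (3), ignoring logarithms | $R_d(T)$ |
|---|---|---|
| $0<\gamma<1$ | $T^{(\gamma+1)/(\gamma+2)}$ | $\Theta(\sqrt T)$ |
| $\gamma=1$ | $T^{2/3}$ | $\Omega(\sqrt T)$ and $O(\sqrt T\log T)$ |
| $\gamma>1$ | $T^{(\gamma+1)/(\gamma+2)}$ | $\Theta(T^{\gamma/(\gamma+1)})$ |

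## 7 Conclusion

We bounded the agnostic regret of every distributionally constrained binary classification problem by a weighted sum of its realizable mistake bounds, and showed that the bound is tight. As a consequence, we obtained the minimax regret of VC classes against arbitrary families up to a logarithm.

Several questions remain. When the realizable rate is $\sqrt T$ or smaller, Theorem 3 shows that an exact characterization for an individual pair needs information beyond $M$. We also have not treated oblivious adversaries, larger label spaces, or learners that do not know $\mathcal U$.

## A Proofs of Technical Results

We begin with two elementary facts and a construction.

**(F1)** If $X\sim\mathrm{Bin}(n,p)$ and $k\ge1$ is an integer, then $\mathbb E\min\{k,X\}\ge(1-1/e)\min\{k,np\}$. Indeed, $\min\{k,X\}\ge k(1-(1-1/k)^X)$, and the right side has mean at least $k(1-e^{-np/k})$.

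**(F2)** Let $Y=\sum_{t\le n}\xi_tI_t$, where the uniform signs $\xi_t$ and the Bernoulli$(p)$ variables $I_t$ are all independent. With $m=np$, we have $\mathbb E|Y|\ge\frac12\min\{m,\sqrt m\}$. Indeed, $\mathbb EY^2=m$ and $\mathbb EY^4\le m+3m^2$, so Hölder's inequality gives $\mathbb E|Y|\ge m/\sqrt{1+3m}$.

**The tree.** Let $1\le k\le k(\epsilon)$ be an integer. For a labeled sequence $v$, let $\mathcal F_v$ be the set of functions consistent with it. A sequence $v$ of length $m\le k$ is a *node of depth $m$* if $\dim_\epsilon(\mathcal F_v)\ge k-m$. The empty sequence is the root.

For a node of depth less than $k$, let $B_v$ be the set of $x$ such that both $(v,x,0)$ and $(v,x,1)$ are nodes. We call these nodes the children of $v$. By Definition 1, we can fix $\mu_v\in\mathcal U$ with $\mu_v(B_v)\ge\epsilon$. Nodes of depth $k$ are leaves, and at each leaf we fix a function $f_v\in\mathcal F_v$.

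### A.1 Proof of Lemma 1

The claim is trivial if $k(\epsilon)=0$. Otherwise, use the tree with $k=\min\{k(\epsilon),n\}$.

A random descent moves from $v$ to $(v,x,y)$, where $x\sim\mu_v(\cdot\mid B_v)$ and $y$ is an independent fair bit. Let $\pi_v$ be the law of the leaf function reached from $v$. Then $\pi_v$ is supported on $\mathcal F_v$, and $\pi_v=\mathbb E_{x,y}\,\pi_{(v,x,y)}$ when $v$ is not a leaf.

**The adversary.** It keeps a node $v$, initially the root, and a set $W$, initially $\mathcal F$. Each round has three steps.

1. While $v$ has a child $v'$ with $\pi_{v'}(W)\ge1.1\,\pi_v(W)$, move to such a child, chosen by a fixed rule. These *free moves* use no instance.
2. Draw $x_t\sim\mu_v$, using a fixed member of $\mathcal U$ if $v$ is a leaf. Call $x_t$ *balanced* if $v$ is not a leaf, $x_t\in B_v$, and $\pi_{(v,x_t,y)}(W)\ge\pi_v(W)/2$ for both labels $y$.
3. If $x_t$ is balanced, draw $y_t$ uniformly and move to $(v,x_t,y_t)$. Otherwise, set $y_t=y$ with probability $\pi_v(W_{x_t,y})/\pi_v(W)$, and replace $W$ by $W_{x_t,y_t}$.

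The quantity $\pi_v(W)$ stays positive, so $\mathcal F_v\cap W$ is nonempty. Every function in this set agrees with all labels given so far. Hence the adversary is realizable. Its state is a function of the past instances and labels.

**Depth costs entropy.** Let $\Lambda=-\sum_{t\le n}\log\mathbb P(y_t\mid x_{1:t},y_{1:t-1})$, so that $\mathbb E\Lambda=H_n$.

Step 3 lowers $\log\pi_v(W)$ by at most that round's term of $\Lambda$. Each free move raises it by at least $\log1.1$. Since $\log\pi_v(W)$ starts at 0 and never exceeds 0, there are at most $\Lambda/\log1.1$ free moves. There are also at most $\Lambda/\log2$ balanced rounds. The final depth is therefore at most $12\Lambda$.

**Depth grows.** Suppose $v$ is not a leaf after step 1. Under one step of the random descent, the variable

$$1.1-\pi_{(v,x,y)}(W)/\pi_v(W)$$

is nonnegative and has mean $0.1$. It exceeds $0.6$ with probability at most $1/6$. Since $y$ is a fair bit, the unbalanced points have probability at most $1/3$ under $\mu_v(\cdot\mid B_v)$.

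Thus $x_t$ is balanced with conditional probability at least $2\epsilon/3$, and the final depth stochastically dominates $\min\{k,\mathrm{Bin}(n,2\epsilon/3)\}$. By (F1),

$$12H_n\ge\tfrac23(1-1/e)\min\{k,\epsilon n\}\ge0.4\min\{k(\epsilon),\epsilon n\}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

We may assume that the $k_i$ in the sum are finite. Run a cascade of depth $I=\max\{j-L,0\}$ that makes a correction whenever a guess differs from $y_t$. By realizability, every $V_i$ stays nonempty. Hence stage $i$ guesses wrongly at most $k_i$ times.

For $r\in\{q,1-q\}$ and $\theta\in(0,1]$,

$$\mathrm{ent}(q)\le r\log(1/r)+r\le r\log(1/\theta)+\theta,\tag{4}$$

where the second step uses $r\log(\theta/r)\le\theta-r$.

On rounds handled by stage $i$, apply (4) with $\theta=4^{i-j}$ and with $r$ equal to the conditional probability that the guess is wrong. The expected number of these rounds is at most $2^{1-i}n$. They contribute to $H_n$ at most

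$$(j-i)k_i\log4+2\cdot2^{i-j}\cdot2^{-j}n.$$

The second terms sum over $i\le j-L$ to at most $4\cdot2^{-L-j}n$.

On unhandled rounds, apply (4) with $\theta=4^{-L}$ and $r=\min\{q_t,1-q_t\}$. Every learner has expected loss at least $\sum_t\mathbb E\min\{q_t,1-q_t\}$ against this adversary, so this sum is at most $M(n)$. The expected number of unhandled rounds is at most $2^{-I}n\le2^{L-j}n$. They therefore contribute at most $L\,M(n)\log4+2^{-L-j}n$. Adding the contributions proves the lemma. $\blacksquare$

### A.3 Proof of Theorem 1

Let $j^*$ be the least $j\ge1$ with $k_j>2^{-j}T$, and let $S'=\sum_{j\le j^*}\beta_j$. For $j\ge j^*$ we have $\beta_j=2^{-j}T$, so $S(T)\le2S'$.

Indices with $k_j=0$ have $\beta_j=0$, and we omit them. For every other $j\le j^*$, set

$$n_j=\min\{2^jk_j,T\},\qquad \bar k_j=2^{-j}n_j\le k_j.$$

Then $\beta_j=\sqrt{2^{-j}T\bar k_j}=\bar k_j\sqrt{T/n_j}$. Also, $\bar k_i=k_i$ for $i<j^*$.

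Apply Lemmas 1 and 2 with $\epsilon=2^{-j}$, $n=n_j$ and $L=20$. Since $5\cdot2^{-20}\le1/60$ and $60\log4\le84$,

$$\bar k_j\le84\Big[20M(n_j)+\sum_{i\le j-20}(j-i)k_i\Big].$$

Hence either $\bar k_j\le3360\,M(n_j)$ or $\bar k_j\le168\sum_{i\le j-20}(j-i)k_i$. In both cases,

$$\beta_j\le3360\,M(n_j)\sqrt{T/n_j}+13\sum_{i\le j-20}\sqrt{j-i}\;2^{-(j-i)/2}\beta_i.$$

Sum over $j\le j^*$ and use $13\sum_{l\ge20}\sqrt l\,2^{-l/2}<1/2$. Since $S'$ is finite, we obtain

$$S'\le6720\sum_jM(n_j)\sqrt{T/n_j}.$$

The numbers $n_j$ with $j<j^*$ at least double from one to the next. Including $n_{j^*}$, each interval $[2^l,2^{l+1})$ thus contains at most two of them. For $n_j$ in this interval, we have $2^l\le T$ and

$$M(n_j)\sqrt{T/n_j}\le2M(2^l)\sqrt{T/2^l}.$$

The last sum is therefore at most $4D(T)$. $\blacksquare$

### A.4 Proof of Lemma 3

The case $j=0$ is immediate. For $j\ge1$, we have $h_j\le2^{-j}T$, and hence

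$$\sum_{i\le j}2a_i\le2^{j-1}h_j/T\le\tfrac12.\tag{5}$$

Let $\kappa=\mathbb E\,\mathrm{KL}(Q_j,P_j)$. It is finite, because $P_j$ is a fixed law on a finite set and $Q_j\ll P_j$.

**Rounds that reach a stage.** For $i\le j+1$, let $Z_i(\omega)$ count the rounds that reach stage $i$. For a fixed seed, the state of the cascade before round $t$ depends only on $x_{1:t-1}$. Each round therefore reaches stage $i$ with conditional probability at most $2^{1-i}$, which gives

$$\mathbb E\,e^{Z_i(\omega)}\le\exp\big((e-1)2^{1-i}T\big).$$

Apply (2) on each realization of the interaction, take expectations, and use Jensen's inequality. This yields

$$A_i:=\mathbb E\,\mathbb E_{Q_j}Z_i\le(e-1)2^{1-i}T+\kappa.\tag{6}$$

This step is valid even though $f$ depends on future instances.

**Errors of a stage.** Fix the interaction. Let $E_i$ be the $Q_j$-expected number of rounds in which stage $i$ handles $x_t$ and its guess differs from $f(x_t)$.

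Under $Q_j$, every correction agrees with $f$, so $f\in V_i$ throughout. Each error triggers a correction with conditional probability $b_i$, and there are at most $k_i$ corrections. Thus

$$b_iE_i\le k_i.\tag{7}$$

If $k_i=0$, then (P2) gives $E_i=0$, and the bits of stage $i$ are 0 under both laws. Such stages contribute nothing below.

**The KL cost.** We use the chain rule, in which only the bit of the handling stage contributes. Since $b_i\ge a_i$, an error round of stage $i$ costs at most $b_i\log(b_i/a_i)\le b_i(j-i)\log4$. Any other round handled by stage $i$ costs $-\log(1-a_i)\le2a_i$. By (5), (6) and (7),

$$\kappa\le\sum_{i\le j}\big[(j-i)k_i\log4+2a_iA_i\big]\le\sum_{i\le j}\big[(j-i)\log4+e-1\big]k_i+\frac\kappa2\le2h_j+\frac\kappa2.$$

Hence $\kappa\le4h_j$.

**The total error.** By (7),

$$E_i\le k_i+\frac{k_i}{4^{j-i}a_i}=k_i+4\cdot2^{i-j}\cdot2^{-j}T.$$

Therefore $\sum_{i\le j}E_i\le h_j+8\cdot2^{-j}T\le9\cdot2^{-j}T$. By (6), the unhandled rounds add at most

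$$A_{j+1}\le(e-1)2^{-j}T+4h_j\le6\cdot2^{-j}T$$

errors in expectation. $\blacksquare$

### A.5 Proof of Theorem 2

Let $f$ be a best function in hindsight, and define $Q_0,\dots,Q_J$ from it. Write $\bar\Delta_{j,t}=\mathbb E_{Q_j\otimes Q_{j-1}}\Delta_{j,t}$. These means telescope, so $\sum_{j=1}^J\bar\Delta_{j,t}=\mathbb E_{Q_J}g_{J,t}$.

Projection onto $[0,1]$ does not increase the loss, and $s_t$ is a subgradient of $|\cdot-y_t|$ at $u_t$. The regret is therefore at most

$$\sum_ts_t\big(u_t-f(x_t)\big)=\sum_{j=1}^J\sum_ts_t\big(u_{j,t}-\bar\Delta_{j,t}\big)+\sum_ts_t\big(\mathbb E_{Q_J}g_{J,t}-f(x_t)\big).\tag{8}$$

By Lemma 3, the last sum has expectation at most $15\cdot2^{-J}T$.

**One level.** Fix $1\le j\le J$. If $h_j=0$, both seeds are deterministic and the $j$-th term of (8) vanishes. Otherwise, $0<\lambda_j\le1/2$.

Let $W_t=\mathbb E_{P_j\otimes P_{j-1}}w_{j,t}$. Since $e^{-v-v^2}\le1-v$ for $|v|\le1/2$,

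$$W_{t+1}\le W_t(1-\lambda_js_tu_{j,t})\le W_t\,e^{-\lambda_js_tu_{j,t}}.$$

Applying (2) to $Z=\log w_{j,T+1}$ and rearranging gives

$$\sum_ts_t(u_{j,t}-\bar\Delta_{j,t})\le\lambda_j\,\mathbb E_{Q_j\otimes Q_{j-1}}\sum_t\Delta_{j,t}^2+\frac{\mathrm{KL}(Q_j,P_j)+\mathrm{KL}(Q_{j-1},P_{j-1})}{\lambda_j}.$$

We have $\Delta_{j,t}^2\le|g_{j,t}-f(x_t)|+|g_{j-1,t}-f(x_t)|$. By Lemma 3, the right side has expectation at most

$$45\lambda_j2^{-j}T+8h_j/\lambda_j\le39\sqrt{2^{-j}Th_j}.$$

**Summing the levels.** Let $\tilde\beta_j=\min\{2^{-j}T,\sqrt{2^{-j}Th_j}\}$. This equals the square root for $j\le J$, and it equals $2^{-J-1}T$ for $j=J+1$. The expected regret is thus at most $39\sum_{j\ge1}\tilde\beta_j$.

Subadditivity of the square root and of truncation gives

$$\tilde\beta_j\le\sum_{i\le j}\min\Big\{2^{-j}T,\sqrt{2^{-j}T(j-i+1)k_i}\Big\}\le\sum_{i\le j}2^{-(j-i)/2}\sqrt{j-i+1}\;\beta_i.$$

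By Cauchy–Schwarz, $\sum_{l\ge0}2^{-l/2}\sqrt{l+1}\le(1-2^{-1/2})^{-3/2}<6.4$. The expected regret is therefore at most $250\,S(T)$. Theorem 1 now gives (1). $\blacksquare$

### A.6 Proof of Theorem 3

**The first pair.** Let $\mathcal X=\{1,2,\dots\}$, let $\mathcal F$ contain all binary functions, and let $\mathcal U=\{\mu\}$ with $\mu(x)\propto x^{-1/\alpha}$.

A learner that memorizes labels errs only on new points. Against a uniformly random target, every learner has expected loss $1/2$ on each new point. Hence $M(n)$ is within universal constant factors of $\sum_x\min\{1,n\mu(x)\}$, which is $\Theta(n^\alpha)$.

Now let the labels be independent fair bits, and set $Y_x=\sum_t(2y_t-1)\mathbf 1\{x_t=x\}$. Every learner has expected loss $T/2$, while the best function has loss $T/2-\frac12\sum_x|Y_x|$. By (F2),

$$R(T)\ge\tfrac14\sum_x\min\Big\{T\mu(x),\sqrt{T\mu(x)}\Big\}.$$

For each $x$, splitting the following sum at $2^l=1/\mu(x)$ leaves two geometric series, so

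$$\sum_{l:\,1\le2^l\le T}\sqrt{T/2^l}\,\min\{1,2^l\mu(x)\}\le C\min\Big\{T\mu(x),\sqrt{T\mu(x)}\Big\}.$$

Summing over $x$ gives $D(T)\le C\,R(T)$.

**The second pair.** Let $\mathcal U$ contain only the uniform distribution on $(0,1]$. For $j\ge1$, set

$$\mathcal X_j=(2^{-j},2^{1-j}],\qquad m_j=\big\lceil2^{j\alpha/(1-\alpha)}\big\rceil.$$

Let $\mathcal F$ consist of the indicators of sets with at most $m_j$ points in each $\mathcal X_j$. Define

$$G(n)=\sum_j\mathbb E\min\{m_j,\mathrm{Bin}(n,2^{-j})\}.$$

By (F1), $G(n)$ has the order of $\sum_j\min\{m_j,2^{-j}n\}$, which is $\Theta(n^\alpha)$.

The instances are almost surely distinct, so always predicting 0 has expected regret at most $G(n)$. Conversely, an adversary can give fair random labels to the first $m_j$ instances in each $\mathcal X_j$, and label all other instances 0. This is realizable, so $M(n)\ge G(n)/2$. Therefore $G/2\le M\le R\le G$. $\blacksquare$

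### A.7 Proof of Theorem 4

We first bound the $\epsilon$-dimension of a VC class. The argument combines the domination step of Blanchard et al. (2026) with the rejection-sampling coupling of Haghtalab et al. (2024). Blanchard and Kpotufe (2025) give related estimates for generalized smooth families.

**Lemma 4.** *If $\mathcal F$ has VC dimension at most $d$, where $d\ge1$, then $k(\epsilon)\le Cd\log(2N(\epsilon/4)/\epsilon)$.*

*Proof.* Let $\delta=\epsilon/4$ and $N=N(\delta)\ge1$. We may assume that $N$ is finite.

Start with any $\mu_1\in\mathcal U$ and $A_1=\mathcal X$. Given $r$ pairs, add another pair $(\mu,A)$ with $\mu\in\mathcal U$ whenever one exists with

$$\mu(A)>2\delta\quad\text{and}\quad\sum_{l\le r}\mu_l(A)\le\delta/N.$$

If we obtained $N+1$ pairs, the disjoint sets $A_l\setminus\bigcup_{l'>l}A_{l'}$ would each have $\mu_l$-probability at least $\delta$. This is impossible, so the process stops with $r\le N$.

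Let $\nu$ be the average of $\mu_1,\dots,\mu_r$, and let $z=\delta/N^2$. Then $\nu(A)\le z$ implies $\mu(A)\le\epsilon/2$ for every $\mu\in\mathcal U$.

The lemma is clear if $k(\epsilon)<d$. Otherwise, take the tree of any finite depth $k$ with $d\le k\le k(\epsilon)$. At each nonleaf node $v$, remove from $B_v$ a $\nu$-null set carrying the singular part of $\mu_v$, and also the set where its density exceeds $1/z$. The removed set has $\nu$-measure at most $z$, so the remainder has $\mu_v$-probability at least $\epsilon/2$. Conditioned on the remainder, $\mu_v$ has density at most $G=2/(\epsilon z)$ with respect to $\nu$.

For each string in $\{0,1\}^k$, descend the tree using that string as the labels. Generate the instances from these conditional laws by rejection sampling, with one common stream of $\nu$-proposals and acceptance variables for all strings. Each descent uses $kG$ proposals in expectation. By Markov's inequality, there is a stream for which at least $2^{k-1}$ descents finish within $m=\lceil2kG\rceil$ proposals.

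Two descents coincide until their first differing label. Their leaf functions therefore disagree on one of these $m$ proposals. A class of VC dimension at most $d$ induces at most $(em/d)^d$ labelings on $m\ge d$ points (Sauer, 1972). Hence $2^{k-1}\le(3eGk/d)^d$, which gives $k\le Cd\log G$. Since $G=8N^2/\epsilon^2$, the lemma follows. $\blacksquare$

**Upper bound.** By Lemma 4,

$$k_j\le Cd\big[j+\log(2d)+\log\big(1+N(2^{-j-2})/d\big)\big].$$

It follows that

$$\beta_j\le C\sqrt{2^{-j}dT\,(j+\log(2d))}+C\Psi_d(T).$$

Use this bound for $j\le\log_2T$, and use $\beta_j\le2^{-j}T$ for larger $j$. This gives

$$S(T)\le C\sqrt{dT\log(2d)}+C\Psi_d(T)\log(2T).$$

Since $d\le T$, Theorem 2 proves the upper bound.

**Lower bound.** Blanchard et al. (2026) prove a lower bound through the fragmentation number. We include a proof of the form needed here, using the block argument of Ben-David et al. (2009).

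Under either assumption of the theorem, some $\mu\in\mathcal U$ admits a partition of $\mathcal X$ into $d$ cells of probability $1/d$. Take all functions that are constant on the cells. The random-label argument of A.6 gives $R_d(T)\ge\sqrt{dT}/4$. This also covers every $\epsilon$ with $N(\epsilon)<d$ in the definition of $\Psi_d$.

Now fix $\epsilon$ and a finite $N$ with $d\le N\le N(\epsilon)$, and set $\ell=\lfloor\log_2(1+N/d)\rfloor\ge1$. Assign $d(2^\ell-1)$ of the disjoint sets to the internal nodes of $d$ complete binary trees of depth $\ell$. Each such node $u$ then has a set $A_u$ and a distribution $\mu_u\in\mathcal U$ with $\mu_u(A_u)\ge\epsilon$.

A function in our class chooses one root-to-leaf path in each tree. It equals 1 on $A_u$ if its path leaves $u$ by the edge labeled 1, and it equals 0 elsewhere. Suppose two points from one tree can both receive label 1. Their nodes then lie on a common path, and label 1 at the deeper node forces label 1 at the other. So no two points from one tree are shattered, and the VC dimension is at most $d$.

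The adversary uses independent fair labels and $K=\min\{d\ell,T\}$ blocks of length $\lfloor T/K\rfloor$, traversing the trees in turn. In a block at node $u$, it plays $\mu_u$ and *counts* the rounds with $x_t\in A_u$. It then follows the edge given by the majority label of the counted rounds, breaking ties toward 0. Leftover rounds use any fixed distribution and are not counted. Let $f$ correspond to the resulting paths, with unfinished paths completed by zeros.

Every learner has expected loss $T/2$. Labels of uncounted rounds affect neither $f$ nor any instance, so they contribute zero expected regret against $f$. By (F2), each block contributes at least $\frac14\min\{m,\sqrt m\}$, where $m=\epsilon T/(2K)$. Therefore

$$R_d(T)\ge\tfrac18\min\big\{\epsilon T,\sqrt{\epsilon TK}\big\}=\tfrac18\min\big\{\epsilon T,\sqrt{\epsilon\,dT\ell}\big\}.$$

Since $\ell\ge\frac12\log_2(1+N/d)$, taking the supremum over $N$ and $\epsilon$ completes the proof. $\blacksquare$

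### A.8 The Rates in Section 6

Suppose $\log N(\epsilon)=\Theta(\epsilon^{-\gamma})$, with $d$ fixed. Lemma 4 gives $k_j=O(2^{\gamma j})$, so

$$S(T)=O\Big(\sum_{j\ge1}\min\big\{2^{-j}T,\ 2^{(\gamma-1)j/2}\sqrt T\big\}\Big).$$

The two terms cross at $2^j=T^{1/(\gamma+1)}$. Summing on either side gives the three upper bounds in the table. The lower bounds follow from Theorem 4 with $d=1$ and $\epsilon=T^{-1/(\gamma+1)}$.

For an example, let $\mathcal U$ contain all distributions on $[0,1]$ with tolerance

$$\rho(z)=z+(\log(e/z))^{-1/\gamma}$$

with respect to the uniform distribution $\nu$. A set with probability at least $\epsilon$ under some member of $\mathcal U$ has length at least $\exp(-O(\epsilon^{-\gamma}))$. Hence $\log N(\epsilon)=O(\epsilon^{-\gamma})$.

Conversely, let $I$ be any interval of length $z_0=\exp(1-\epsilon^{-\gamma})$. The mixture $(1-\epsilon)\nu+\epsilon\,\nu(\cdot\mid I)$ gives a set of length $z$ probability at most $z+\epsilon\min\{1,z/z_0\}$. For small $\epsilon$ this is at most $\rho(z)$, because $z(\log(e/z))^{1/\gamma}$ is increasing near 0. Thus $N(\epsilon)\ge\lfloor1/z_0\rfloor$, and $\log N(\epsilon)=\Theta(\epsilon^{-\gamma})$. $\blacksquare$
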